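# Chain-of-Thought Capture, Polynomial Space, and the Logarithmic Sample Budget of Infinite Transformers

Claude

*Autonomous unpublished manuscript*

## Abstract

Davidovich and Ringel say that a transformer captures a task if $O(\log T)$ extra samples adapt it to instances of size $T$. They show that a task captured in one forward pass at infinite width has heuristic time complexity $O(T^{3+\epsilon})$, and they ask what bound holds for a chain of thought trained from verifiable rewards. We answer this question for the lazy Gaussian-process limit of their architecture, with Bayesian training and greedy decoding in a sliding context. With polynomial context, the captured tasks are exactly those solvable heuristically in polynomial space with logarithmic advice. A context of length $T^a$ suffices for space $T^{a-\epsilon}$ but not for space $T^{a+\epsilon}$. We also show that the logarithmic budget cannot be improved. For a wide range of vocabulary sizes, looking up one entry of a table takes $\Theta(\log T)$ samples, however long the chain is.

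## 1 Introduction

When a model solves long instances of a problem after seeing only a few of them, it is tempting to conclude that it has learned an algorithm, and that the algorithm is a simple one. Davidovich and Ringel [1] made both conclusions precise. They call a task *captured* if a fixed amount of pre-training, followed by $O(\log T)$ further samples, gives small error at every size $T$. They prove that a lazy infinite-width transformer answering in one pass captures only tasks with an efficient polynomial-time heuristic scheme (EPTHS) of complexity $O(T^{3+\epsilon})$. A convergence assumption lowers this to $O(T^{2+\epsilon})$.

We study two ways in which one might hope to strengthen this theory. The first, posed as an open problem in [1], is to extend the complexity bound to a chain of thought (CoT) trained from verifiable rewards. The second is to shrink the logarithmic budget, which [1] motivates but does not prove necessary.

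There is reason to expect the lazy network to remain weak even with CoT. It learns no features. Without positional encoding, its logits are smooth functions of the token frequencies, so one token in a context of length $W$ moves them by $O(1/W)$. Hand-built weights that simulate Turing machines do not settle the matter, because capture depends on how much probability the *prior* gives to such behavior.

| Inference | Adaptation samples | Result |
|---|---|---|
| One pass [1] | $O(\log T)$ | Captures only tasks of time $T^{3+\epsilon}$ |
| CoT, context $T^a$ | $O(\log T)$ | Captures all tasks of space $T^{a-\epsilon}$, misses one of space $T^{a+\epsilon}$ |
| CoT, polynomial context | $O(\log T)$ | Captures exactly heuristic polynomial space with logarithmic advice |
| CoT, polynomial context | $o(\log T)$ | Fails at table lookup |

*Table 1: The bound of [1] and our results. Section 4 gives the hypotheses.*

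Our contributions are the following.

- **Capture of Space-Bounded Tasks:** One fixed infinite-width transformer, of any depth and with no positional encoding, captures every polynomial-space task under every input distribution, given polynomial context. It is trained only on whether its final answers are right (Theorem 4.5).
- **Matching Upper Complexity Bounds:** Every captured task has a polynomial-space heuristic scheme with logarithmic advice (Theorem 4.6). This yields an exact characterization (Corollary 4.7) and a sharp exponent (Corollary 4.8).
- **A Logarithmic Sample Lower Bound:** A typical draw from the prior has too few near-ties between logits to read its own input (Proposition 4.10). As a result, table lookup already needs $\Omega(\log T)$ samples (Theorem 4.11).

Training here means exact sampling from a Bayesian posterior. As in [1], its computational cost is not counted, and we make no claim about gradient-based reinforcement learning.

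## 2 Related Work

**Expressivity with CoT.** Suitable weights let transformers simulate Turing machines [3], and context length then plays the role of space [4]. The closest construction to ours is that of Li, Mao and Teng [5]. They observed that the histogram of a sliding window reveals the token that has just left it, so positional encoding is unnecessary. We borrow this idea. Their network reads the parities of token counts, which oscillate on the scale $1/W$, and its vocabulary depends on the machine. We use only finitely many equality tests between counts, over one vocabulary for all machines. Counting tests also drive the counter machines of Jiang et al. [6]. None of these works bounds the prior probability of the behavior it constructs.

**Learning with CoT.** Jiang et al. [6] and Kraus et al. [7] study length generalization when an idealized learner is shown the chains. Joshi et al. [8] give sample bounds for learning from final answers over general classes of next-token rules. Ran-Milo et al. [9] analyze outcome-based reinforcement learning on a particular graph task. We instead fix the prior of a randomly initialized transformer and determine everything that it learns within the budget.

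**Prior Mass and Generalization.** It is classical that large prior mass implies generalization [10], and this principle has been applied to random networks [11, 12]. We bound the mass by the usual combination of a Cameron–Martin shift and a small-ball estimate [13]. Our converse combines a packing argument in the style of [14] with pairwise independence. The count of near-ties is a quantitative form of Bulinskaya's lemma [15].

## 3 Setting and Main Definitions

### 3.1 Tasks

Fix a finite alphabet $\mathcal A\supseteq\{0,1\}$. A task is a map $g:\mathcal A^*\to\mathcal A^*$ with polynomially bounded output length, together with measures $\mu_T$ on $\mathcal A^T$. An answer is correct if it equals $g(X)$.

### 3.2 Transformer and Decoding

The vocabulary $\mathcal V\supset\mathcal A$ has fixed size $V$. It includes a pad token $\square$, a stop token, and one print token for each letter.

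We use the architecture of [1, App. A.1] with one-hot tokens and no positional encoding. Each of its $L\ge1$ blocks applies unmasked softmax attention, LayerNorm, an activation $\phi$, and an affine map. LayerNorm has unit gain and no offset or regularizer. A linear readout of the last position gives $V$ logits.

At infinite width the logits are independent centered Gaussian processes with a common kernel, the neural network Gaussian process (NNGP) kernel. We take its recursion from [1, 2] as our definition. For contexts $X_1,X_2$, start from the covariance $\Sigma'_{ij}$ that indicates whether token $i$ of $X_1$ equals token $j$ of $X_2$. A block draws centered jointly Gaussian scores $S$, sets $A=\mathrm{Softmax}(S)$, and applies

$$
\mathbb E[S_{ik}(X_1)S_{jl}(X_2)]=\Sigma'_{ij}\Sigma'_{kl},\qquad 
\Sigma=\mathbb E\big[A(X_1)\Sigma'A(X_2)^\top\big],\qquad 
\Sigma^{\rm out}_{ij}=\Psi(\rho_{ij}). \tag{1}
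$$

Here $\rho_{ij}$ is the correlation obtained by normalizing $\Sigma_{ij}$, and

$$\Psi(\rho)=\sigma_b^2+\sigma_w^2\,\mathbb E[\phi(\xi)\phi(\xi')]=\sum_{j\ge0}\psi_j\rho^j$$

for standard Gaussians $\xi,\xi'$ of correlation $\rho$. The kernel is the last diagonal entry of $\Sigma^{\rm out}$ after $L$ blocks.

We assume that $\sigma_w>0$ and that $\phi$ is smooth, is not a polynomial, and has derivatives of polynomial growth. GeLU, used in the experiments of [1], qualifies. By the Hermite expansion, all $\psi_j$ are nonnegative, infinitely many are positive, and $\sum_j j^k\psi_j<\infty$ for every $k$.

The logit of token $u$ depends only on the last token $v$ and the token frequencies $p$ (App. A). We write it as $f_u(v,p)$ and denote the law of $f$ by $\Pi$. The non-pad frequencies serve as coordinates on the simplex, so $p=0$ is the all-pad context. We write $|p|$ for the $\ell_1$ norm. The *grid* is the set of $p$ for which the count vector $\mathbf n=Wp$ is integral.

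Fix a rational $a>1$ and let $W=\lceil T^a\rceil$. On input $X\in\mathcal A^T$ the context starts as $\square^{W-T}X$. Each step runs the network on the current context, appends the token with the largest logit, and drops the oldest token. Ties have probability zero. The answer is the string printed before the first stop token, and a chain that never stops is wrong. Let $R_T(f)$ be the probability of a wrong answer under $\mu_T$.

Constants $c,C>0$ may change from line to line. They never depend on $T$ or $W$.

### 3.3 Capture and Heuristic Space

Fix $\lambda\in(0,\infty)$, and let $\mathrm{err}(f)$ be the number of training instances that $f$ answers wrongly. The trained network is a draw from the posterior

$$\widehat\Pi(df)\ \propto\ e^{-\lambda\,\mathrm{err}(f)}\,\Pi(df). \tag{2}$$

This distribution maximizes the expected number of correct answers minus $\lambda^{-1}$ times the relative entropy from the prior. The constant $\lambda^{-1}$ plays the role of the ridge in [1].

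**Definition 3.1 (Capture, after [1]).** The transformer *captures $g$ with context $T^a$* if for every $\delta>0$ there are $T_0,P_0,C_0$ such that the following holds for every $T\ge T_0$. After training on $P_0$ samples from $\mu_{T_0}$ and $\lfloor C_0\log(T/T_0)\rfloor$ samples from $\mu_T$, we have $R_T(f)<\delta$ with probability at least $1/2$.

Our positive results hold with probability $1-T^{-2}$. Hence a single outcome of the training randomness serves all $T\ge T_0$, as the original definition requires. Our negative results hold whatever the sizes of the training instances.

**Definition 3.2 (EPSHS).** Let $k\ge1$. A task has an *efficient polynomial-space heuristic scheme* (EPSHS) of complexity $O(T^k)$ with advice $\alpha(T)$ if the following holds for every $\delta>0$. Some deterministic Turing machine, given $O(\alpha(T))$ bits that depend only on $T$, uses space $O(T^k)$ and outputs $g(X)$ with probability above $1-\delta$ under $\mu_T$, for all large $T$.

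This is the space analogue of EPTHS. The machine, the advice and the constants may depend on $\delta$, but the exponent may not.

## 4 The Complexity of Captured Tasks

### 4.1 Capture and Prior Mass

The density in Eq. (2) is at most $e^{\lambda P}$ when there are $P$ samples. Therefore

$$\widehat\Pi(R_T<\delta)\le e^{\lambda P}\,\Pi(R_T<\delta). \tag{3}$$

A logarithmic budget can thus amplify only events of inverse-polynomial probability. It also suffices for them.

**Proposition 4.1 (Capture criterion).** *A task is captured if and only if, for every $\delta>0$, there is a $C$ such that $\Pi(R_T<\delta)\ge T^{-C}$ for all large $T$.* (Proof in App. B.1.)

### 4.2 Algorithms Inside the Prior

**Definition 4.2 (Test policy).** An *$m$-test policy* consists of affine functions $\ell_1,\dots,\ell_m$ of $\mathbf n$, with integer coefficients of absolute value at most $W$, and a map $\pi:2^{[m]}\to\mathcal V$. It emits the token $\pi(\{i:\ell_i(\mathbf n)\ne0\})$.

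Such a policy reacts to a single token, whereas $f$ is smooth. However, greedy decoding ignores the scale of the logits. On contexts that are mostly padding, finitely many Taylor coefficients determine $f$ to any prescribed inverse-polynomial accuracy. Fixing each coefficient to that accuracy costs only a polynomial factor in probability.

**Proposition 4.3 (Test policies have polynomial mass).** *For every $m$ and $\epsilon>0$ there is a $C$ such that the following holds for all large $W$ and every $m$-test policy. With prior probability at least $W^{-C}$, greedy decoding agrees with the policy on every context with at most $W^{1-\epsilon}$ non-pad tokens.* (Proof in App. B.2.)

Next consider one-tape Turing machines over $\Gamma=\mathcal A\cup\{\sqcup\}$, where the tape blank $\sqcup$ differs from the pad $\square$. Certain states print a letter. The tape initially holds $X$ followed by blanks, except for $r$ prescribed *marked* cells after $X$ that hold the letter $1$. Put

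$$V_0=22|\mathcal A|+23 .$$

**Proposition 4.4 (Test policies simulate machines).** *Let $V\ge V_0$. For every such machine and every $r$ there is an $m$ with the following property. For all large $T$, all $s$ with $T<s\le(W-1)/2$, and any $r$ marked cells among the first $s$, there is an $m$-test policy that reproduces the machine's output on every $X\in\mathcal A^T$ on which it halts within $s$ cells. The context never holds more than $2s+1$ non-pad tokens, and each machine step costs $O(W)$ tokens.* (Proof in App. C.)

**Theorem 4.5 (Space-bounded tasks are captured).** *Let $V\ge V_0$. A task with an EPSHS of complexity $O(T^k)$ and advice $\log T$ is captured with context $T^a$ for every $a>k$.*

*Proof.* Fix $\delta$ and take the machine of Definition 3.2. For a suitable constant $r$, encode its advice by integers $d_1,\dots,d_r\in[T]$ and start from the tape $X\sqcup^{d_1}1\cdots\sqcup^{d_r}1$. By the standard tape and alphabet reductions, a one-tape machine over $\Gamma$ can decode the advice and run the scheme in $s=O(T^k)$ cells.

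For $0<\epsilon<1-k/a$ and large $T$ we have $2s+1\le W^{1-\epsilon}$. Propositions 4.3 and 4.4 then give $\Pi(R_T<\delta)\ge W^{-C}$, and Proposition 4.1 applies. ∎

Context $T^{1.01}$ therefore suffices for every linear-space task, under every input distribution. This includes evaluating quantified Boolean formulas. It also includes context-free recognition, shortest path and minimum cut, with instances written as strings. These are the three tasks that resisted one-pass capture in the experiments of [1].

### 4.3 Upper Complexity Bounds

Call the setting *effective* if $\mu_T$ can be sampled in polynomial time and $\Psi$ can be evaluated to $b$ bits in space polynomial in $b$. The first condition is assumed in [1]. The second holds for GeLU with rational variances.

**Theorem 4.6 (Captured tasks are space-bounded).** *Suppose $g$ is captured with context $T^a$.*

1. *For every $\epsilon>0$, $g$ has an EPSHS of complexity $O(T^a)$ with advice $T^\epsilon$.*
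2. *If the setting is effective, then for some $k$, $g$ has an EPSHS of complexity $O(T^k)$ with advice $\log T$.*

(Proof in App. D.)

Together with Theorem 4.5, the second part gives our characterization.

**Corollary 4.7 (Characterization).** *In an effective setting with $V\ge V_0$, a task is captured with some polynomial context if and only if it has an EPSHS with advice $\log T$.*

The first part shows that the exponent in Theorem 4.5 is the right one.

**Corollary 4.8 (Sharp exponent).** *For every rational $k>a$, some task computable in space $O(T^k)$ is not captured with context $T^a$.*

*Proof.* Let $b=\lfloor\log_2T\rfloor$, and let $\mu_T$ be uniform on $\{0,1\}^b0^{T-b}$. Consider all programs of length at most $\sqrt T$ for a universal machine restricted to space $T^k$. By Hoeffding's inequality, a random Boolean function on the support agrees with a given program on more than three quarters of it with probability at most $e^{-T/16}$.

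For large $T$, some function therefore has no such agreement with any of these programs. Let $g$ be the lexicographically first one. Exhaustive search computes $g$ in space $O(T^k)$. If $g$ were captured, Theorem 4.6(1) with $\epsilon=1/3$ and $\delta=1/4$ would supply a program of the excluded kind. ∎

**Remark 4.9 (Short chains).** Suppose chains are cut off after $T^b$ tokens. The proof of Theorem 4.6(1) then gives an EPTHS of complexity $O(T^{\max(a,b)+\epsilon})$, with the trained model supplied for free as in [1]. Conversely, our simulation has polynomial slowdown, so every task with a deterministic EPTHS is captured for suitable $a$ and $b$.

### 4.4 Necessity of the Logarithmic Budget

Without positional encoding, the network can learn the order of its input only while that input leaves the context. During this time the frequencies move by at most $2T/W$. For a grid point $p$, let $E(p)$ be the set of pairs $(v,u)$ such that $u$ is the greedy token at $(v,p')$ for some grid point $p'$ with $|p'-p|\le2T/W$.

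Each $v$ contributes at least one pair, and every further pair requires a near-tie between logits. The simplex has dimension $V-1$, so $V$ simultaneous near-ties are unlikely to occur anywhere on it.

**Proposition 4.10 (Few near-ties).** *There is a $c>0$ such that, for large $T$ and with prior probability at least $1-T^{-c}$, every grid point has $|E(p)|<2V$.* (Proof in App. E.)

In the *lookup task* the input is $X=YZ$. The table $Y$ is uniform in $\mathcal A^n$, where $n=T-|Z|$. The string $Z$ encodes an independent uniform index $j\in[n]$ by $\lceil\log_2T\rceil$ bits, each followed by its complement, and ends with an extra $0$. The answer is $Y_j$.

**Theorem 4.11 (Lookup needs logarithmically many samples).** *Let $2V<|\mathcal A|^2$. For every $a>1$ there are $\delta_0,c>0$ such that the lookup task satisfies $\Pi(R_T<\delta_0)\le T^{-c}$ for large $T$. Reaching error below $\delta_0$ with probability $1/2$ therefore requires at least $(c\log T-\log2)/\lambda$ samples.*

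*Proof.* Fix an $f$ satisfying the conclusion of Proposition 4.10. Let $w_1,w_2,\dots$ be the generated tokens, continued past any stop token, and put $M=(w_1,\dots,w_{W-T+n})$. Once $M$ has been generated the context is $ZM$, so the answer is a function of $(M,j)$. All strings $Z$ have the same counts and the same last letter, and $Z$ stays in the context while $M$ is generated. Hence $M$ depends only on $Y$.

The first $W-T$ tokens of $M$ depend only on the letter counts of $Y$. So do the frequencies $p$ of the context after these tokens. The next $n$ tokens are generated within distance $2T/W$ of $p$, so $w_{W-T},\dots,w_{W-T+n}$ is a walk along the pairs in $E(p)$. Listing $\lceil n/2\rceil$ of its edges determines its last $n$ vertices. Thus $M$ takes at most $(T+1)^{|\mathcal A|}(2V)^{\lceil n/2\rceil}$ values.

Write $R=R_T(f)$. Fano's inequality and the concavity of the binary entropy $H_2$ give

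$$n\log|\mathcal A|-H(M)=H(Y\mid M)\le\sum_{j=1}^nH(Y_j\mid M)\le n\big(H_2(R)+R\log|\mathcal A|\big).$$

Consequently

$$H_2(R)+R\log|\mathcal A|\ \ge\ \tfrac12\log\frac{|\mathcal A|^2}{2V}-o(1),$$

which forces $R\ge\delta_0$ for a constant $\delta_0>0$. The sample bound follows from Eq. (3). ∎

Lookup therefore takes $\Theta(\log T)$ samples whenever $V_0\le V<|\mathcal A|^2/2$. This range is nonempty for $|\mathcal A|\ge46$. For the 1024-letter alphabet of the induction experiment in [1], it is $22{,}551\le V<524{,}288$.

## 5 Discussion

For a Bayesian lazy transformer with greedy CoT, the logarithmic budget of [1] cannot be reduced, and the complexity bound becomes a bound on space that is attained. Table lookup needs the whole budget, while quantified Boolean formulas need no more than a constant multiple of it. The growth rate of the adaptation cost thus does not separate easy tasks from hard ones in this model. Nor does it show that an algorithm was carried over from small instances, since our proof makes no use of pre-training once $T>T_0$.

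The positive result relies on a padded sliding context and on logit gaps that are inverse-polynomial in $T$. It concerns posterior draws and does not contradict the one-pass bounds of [1] for the kernel predictor. We do not know whether Theorem 4.11 extends to $2V\ge|\mathcal A|^2$, or which of the captured tasks can be reached by efficient training.

## A The Kernel on the Simplex

An isonormal process on a Hilbert space is a linear family of centered jointly Gaussian variables $G(z)$ with $\mathbb E[G(z)G(z')]=\langle z,z'\rangle$.

Put $z_0(v,p)=e_v\in\mathbb R^{\mathcal V}$. Suppose $z_{\ell-1}$ takes values in $\mathcal H$. Let $G$ be isonormal on $\mathcal H\otimes\mathcal H$, and define

$$S_{vu}=G\big(z_{\ell-1}(v,p)\otimes z_{\ell-1}(u,p)\big),\qquad A_{vu}=\frac{p_ue^{S_{vu}}}{\sum_wp_we^{S_{vw}}},$$

$$y_\ell(v,p)=\sum_uA_{vu}\,z_{\ell-1}(u,p)\in L^2(\Omega;\mathcal H),\qquad \hat y_\ell=\frac{y_\ell}{\|y_\ell\|},\qquad z_\ell=\bigoplus_{j\ge0}\sqrt{\psi_j}\;\hat y_\ell^{\otimes j}.$$

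The token sums include the pad. Grouping equal tokens in Eq. (1) shows that the inner products of these vectors obey that recursion. We may therefore take

$$f_u(v,p)=G_u\big(z_L(v,p)\big)$$

for independent isonormal processes $G_u$. This defines $f$ for every $v$ on the whole closed simplex.

Let $d(p)=1-\max_up_u$, where the maximum also includes the pad.

**Lemma A.1 (Regularity).** *For each $\ell$:*

1. *The norm $\|y_\ell(v,p)\|$ is independent of $v$ and bounded away from zero.*
2. *We have $\langle z_\ell(v,p),z_\ell(v',p)\rangle=\beta_\ell(p)^2+\theta_\ell(p)^2\mathbf 1_{v=v'}$, where $\theta_\ell(p)\ge c\,d(p)^\kappa$ for constants $c>0$ and $\kappa\ge1$.*
3. *The maps $y_\ell(v,\cdot)$ and $z_\ell(v,\cdot)$ are $C^\infty$ on the closed simplex.*

*Proof.* We use induction, starting from $\beta_0=0$ and $\theta_0=1$. Fix $p$ and write $\beta,\theta$ for the values at level $\ell-1$. The number $\nu=\beta^2+\theta^2$ equals $1$ or $\Psi(1)$. In law,

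$$S_{vu}=\beta^2\xi+\beta\theta(\xi_v+\xi'_u)+\theta^2\xi_{vu}$$

with independent standard Gaussians. The rows of $A$ are therefore exchangeable, and

$$\langle y_\ell(v),y_\ell(v')\rangle=\beta^2+\theta^2\sum_u\mathbb E[A_{vu}A_{v'u}].$$

Thus $\|y_\ell(v)\|^2\in[\nu/V,\nu]$ is independent of $v$, which proves (1). Moreover, all pairs $v\neq v'$ have the same correlation $\rho\in[0,1]$.

It follows that $\beta_\ell^2=\Psi(\rho)$ and

$$\theta_\ell^2=\Psi(1)-\Psi(\rho)\ge c(1-\rho)\ge c\,\|y_\ell(v)-y_\ell(v')\|^2 .$$

Let $u$ be a most frequent token. Cauchy–Schwarz and Gaussian integration by parts give

$$\|y_\ell(v)-y_\ell(v')\|\ge\theta\,\mathbb E\big[\xi_{vu}(A_{vu}-A_{v'u})\big]=\theta^3\,\mathbb E\big[A_{vu}(1-A_{vu})\big].$$

With probability at least $1/2$, all scores are bounded by a constant. On that event $A_{vu}(1-A_{vu})\ge c\,p_u(1-p_u)\ge c\,d(p)/V$. Hence $\theta_\ell\ge c\,\theta^3d(p)$, which proves (2).

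For (3), the map $p\mapsto S_{vu}$ is smooth into every $L^q$ with $q<\infty$, since these norms are equivalent on Gaussian variables. On the simplex the softmax denominator is at least $e^{-\|S\|_\infty}$. Each partial derivative of $(p,S)\mapsto A_{vu}$ is therefore at most $Ce^{C\|S\|_\infty}$, and this bound has all moments, uniformly in $p$. By Taylor's formula and Hölder's inequality, $A_{vu}$ is smooth into $L^2$. So $y_\ell$ is smooth, and by (1) so is $\hat y_\ell$. A derivative of order $k$ of $\hat y_\ell^{\otimes j}$ has norm $O(j^k)$. Since $\sum_j\psi_jj^{2k}<\infty$, the map $z_\ell$ is smooth. ∎

**Lemma A.2 (Every Taylor polynomial is available).** *For every $J$ there is a $C_J$ with the following property. If $Q$ is a polynomial of degree at most $J$ with coefficients in $[-1,1]$, then some vector $\mathbf h$ with $\|\mathbf h\|\le C_J$ satisfies*

$$\big|\langle\mathbf h,z_L(v,p)\rangle-Q(p)\big|\le C_J|p|^{J+1}\qquad\text{for all }v,p.$$

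*Proof.* Let $\bar A_u(p)=\mathbb E A_{vu}$ in the first block. It does not depend on $v$. We claim that for each $\ell\ge1$ there is a smooth positive function $\omega_\ell(p)$ such that $\omega_\ell$ and all the products $\omega_\ell\bar A_u$ are bounded linear functionals of $\hat y_\ell(v,p)$, with the same functionals for every $v$.

For $\ell=1$, $\bar A_u$ is the expectation of coordinate $u$ of $y_1$, and $\sum_u\bar A_u=1$. So $\omega_1=1/\|y_1\|$ works, by Lemma A.1(1).

Suppose the claim holds at level $\ell$, and let $j\ge1$ have $\psi_j>0$. A product of $j$ linear functionals of $\hat y_\ell$ is a linear functional of $z_\ell$. Hence

$$\omega_\ell^{\,j}\,U(\bar A)\ \text{ is a linear functional of }z_\ell(v,p)\text{ for every polynomial }U\text{ of degree at most }j, \tag{4}$$

again with the same functional for all $v$.

If $t(p)=\langle\mathbf h,z_\ell(u,p)\rangle$ for every $u$, then $\mathbb E\langle\mathbf h,y_{\ell+1}(v,p)\rangle=t(p)$, because attention rows sum to one. The claim therefore holds at level $\ell+1$ with $\omega_{\ell+1}=\omega_\ell^j/\|y_{\ell+1}\|$.

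Now restrict $\bar A$ to its non-pad coordinates. We have $\bar A(0)=0$ and

$$\partial_w\bar A_u(0)=\mathbf 1_{u=w}\,\mathbb E\,e^{S_{vu}-S_{v\square}}=e\,\mathbf 1_{u=w}.$$

The Taylor series of $\bar A$ thus has a formal inverse. Choose $j>J$ with $\psi_j>0$, and let $U$ be the degree-$J$ truncation of the formal series $(Q/\omega_L^j)\circ\bar A^{-1}$. The function in Eq. (4), at level $L$, then agrees with $Q$ to order $J$ at the origin. The construction is linear on a finite-dimensional space of polynomials, so Taylor's theorem gives both bounds uniformly. ∎

## B Prior Mass

### B.1 Proof of Proposition 4.1

Necessity follows from Eq. (3). For sufficiency, fix $\delta\in(0,1)$ and put $\gamma=\delta(1-e^{-\lambda})$ and $\delta'=\gamma/(4\lambda)$. Choose $T_0\ge2$ and $C$ such that $\mathcal G=\{R_T<\delta'\}$ has prior mass at least $T^{-C}$ for all $T\ge T_0$.

Let $e_1(f)$ count the errors on $P_1$ samples from $\mu_T$. By independence,

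$$\mathbb E\int_{R_T\ge\delta}e^{-\lambda e_1}\,d\Pi\le(1-\gamma)^{P_1}\le e^{-\gamma P_1}.$$

The average of $e_1$ over $\Pi(\cdot\mid\mathcal G)$ is a sum of $P_1$ independent variables in $[0,1]$, each with mean below $\delta'$. By Hoeffding's inequality, it is at most $2\delta'P_1$ except with probability $e^{-2\delta'^2P_1}$. In that case Jensen's inequality gives

$$\int e^{-\lambda e_1}\,d\Pi\ge T^{-C}e^{-\gamma P_1/2}.$$

The $P_0$ other samples change posterior probabilities by a factor of at most $e^{\lambda P_0}$. Therefore

$$\Pr[R_T(f)\ge\delta]\le e^{-2\delta'^2P_1}+e^{\lambda P_0}\,T^Ce^{-\gamma P_1/2}. \tag{5}$$

At $T=T_0$, apply this argument to the first-stage samples, without the factor $e^{\lambda P_0}$, and choose $P_0$ to make the bound at most $T_0^{-2}$. For integers $T>T_0$, the ratio $\log(T/T_0)/\log T$ is bounded away from zero. A large $C_0$ therefore makes the right side of Eq. (5) at most $T^{-2}$ for all such $T$. ∎

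### B.2 Proof of Proposition 4.3

**Polynomial scores.** Put $\Lambda=2^{m+1}$ and

$$F_u(\mathbf n)=\sum_{I\subseteq[m]:\ \pi(I)=u}\Lambda^{|I|}\prod_{i\in I}\ell_i(\mathbf n)^2 .$$

For integral $\mathbf n$, let $I_*=\{i:\ell_i(\mathbf n)\neq0\}$. Terms with $I\not\subseteq I_*$ vanish. The term $I_*$ is at least $1$, and each term with $I\subsetneq I_*$ is at most $1/\Lambda$ times as large. Thus $F_{\pi(I_*)}$ exceeds every other score by at least $1/2$.

**Rescaling.** Let $D=4m+1$ and $Q_u(p)=W^{-D}F_u(Wp)$. For large $W$, the coefficients of $Q_u$ lie in $[-1,1]$. Choose $J\ge2m$ with $\epsilon(J+1)\ge D+2$, and let $\mathbf h_u$ be the vector that Lemma A.2 assigns to $Q_u$. Put $f^*_u=\langle\mathbf h_u,z_L\rangle$. Then

$$|f_u^*(v,p)-Q_u(p)|\le C_JW^{-D-2}\qquad\text{whenever }|p|\le W^{-\epsilon}.$$

Let $\mathcal B$ be the set of $f$ with $|f_u(v,p)|\le W^{-D}/8$ for all $u,v$ and all grid points with $|p|\le W^{-\epsilon}$. If $f-f^*\in\mathcal B$, each logit is within less than $W^{-D}/4$ of $Q_u$ at these points. Greedy decoding then follows the policy.

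**Shifting.** The set $\mathcal B$ is symmetric, so the Cameron–Martin formula gives

$$\Pi(f-f^*\in\mathcal B)=e^{-\sum_u\|\mathbf h_u\|^2/2}\;\mathbb E\Big[\mathbf 1_{\mathcal B}\cosh\sum_uG_u(\mathbf h_u)\Big]\ge e^{-VC_J^2/2}\,\Pi(\mathcal B).$$

**The small ball.** By Lemma A.1(3), for $|p|\le W^{-\epsilon}$,

$$z_L(v,p)=\sum_{|\alpha|\le J}\zeta_{v,\alpha}\,p^\alpha+\mathrm{rem}(v,p),\qquad\|\mathrm{rem}(v,p)\|\le CW^{-D-2}.$$

The variables $G_u(\zeta_{v,\alpha})$ are fixed linear combinations of a fixed number of independent standard Gaussians. They are therefore all at most $W^{-D-1}$ in absolute value with probability at least $W^{-C'}$.

There are polynomially many grid points. The probability that some $|G_u(\mathrm{rem}(v,p))|$ exceeds $W^{-D-1}$ is thus at most $W^{O(1)}e^{-cW^2}$. If both bounds hold and $W$ is large, then $f\in\mathcal B$. Hence $\Pi(\mathcal B)\ge W^{-C'}/2$. ∎

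## C Simulation by Equality Tests

We prove Proposition 4.4.

**Normal form.** Identify $\Gamma$ with a cyclic group. We may assume that every step adds $1$ to the scanned letter. The new state and the move $e\in\{-1,0,1\}$ depend on the old state and the old letter. An ordinary step is simulated by at most $|\Gamma|$ steps of this kind.

Number the states by integers not exceeding $s$. Let $\tau_t$, $h_t$ and $q_t$ be the tape, head position and state after $t$ steps, with $h_0=q_0=1$.

**Tokens.** Besides the pad, stop and print tokens, we use three kinds.

- *Tape tokens* $[c,\gamma,\sigma,b]$ carry a color $c\in\{0,1\}$, a letter $\gamma\in\Gamma$, a sign $\sigma\in\{-,0,+\}$ and a bit $b$.
- *Plain tokens* $\gamma\in\Gamma$ include the input letters. They count as tape tokens of color $0$ and letter $\gamma$.
- *Ledger tokens* $\langle c,\gamma,b,b'\rangle$ carry a color, a letter and two bits.

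The total is $2+|\mathcal A|+(12+1+8)|\Gamma|=V_0$.

**The intended sequence.** Cut the token sequence into rows of length $W+1$, with row $0$ beginning at the first letter of $X$. Regard row $-1$ as all pads. When column $i$ of row $t$ is generated, the context consists of the columns after $i$ in row $t-1$ and the columns before $i$ in row $t$.

Row $t$ has color $c=t\bmod2$ and consists of three parts.

1. *Tape block.* For $i\le s$, column $i$ holds $[c,\tau_t(i),\operatorname{sign}(i-h_{t-1}),\mathbf 1_{i\le q_{t-1}}]$. In row $0$ it holds the plain token $\tau_0(i)$ instead.
2. *Ledger block.* For $i\le s$, column $s+i$ holds $\langle c,\gamma_i,\mathbf 1_{i\le h_t},\mathbf 1_{i\le q_t}\rangle$. Here $\gamma_1,\dots,\gamma_s$ are the letters of $\tau_t$, sorted by a fixed order on $\Gamma$.
3. *Tail.* Column $2s+1$ holds the stop token if $q_t$ halts, the appropriate print token if $q_t$ prints, and a pad otherwise. All later columns hold pads.

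This sequence gives the right answer, and no context holds more than $2s+1$ non-pad tokens. It remains to show that a fixed finite list of affine equality tests determines each token.

**Locating the block.** During the tape block, neither color has $s$ tape tokens in the context. Afterwards, exactly the current color has $s$ of them. The tail begins when that color also has $s$ ledger tokens.

**Writing the tape block.** If no ledger token is present, we are in row $0$. The column $i$ is one more than the number of plain tokens, and we compare it with the $r$ marked positions.

Otherwise the context holds the whole ledger of row $t-1$ and no other ledger token. This reveals $c$. The numbers $h_{t-1}$ and $q_{t-1}$ are counts of ledger bits, and $i-1$ is the number of tape tokens of color $c$.

The sign is $0$ if $i=h_{t-1}$. If not, it is $+$ or $-$ according to whether a color-$c$ tape token of sign $0$ is present. The bit is $1$ unless exactly $q_{t-1}$ color-$c$ tape tokens already have bit $1$.

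To find the letter, form for each $\gamma$ the linear function

$$
\begin{aligned}
D_\gamma={}&\#\{\text{ledger tokens with letter }\gamma\}-\#\{\text{tape tokens of color }1-c\text{ with letter }\gamma\}\\
&-\#\{[c,\gamma,\pm,\cdot]\}-\#\{[c,\gamma+1,0,\cdot]\}.
\end{aligned}
$$

The first term counts $\gamma$ in $\tau_{t-1}$. The second counts it to the right of cell $i$, and the last two count it to the left of cell $i$. Hence $D_\gamma=\mathbf 1_{\tau_{t-1}(i)=\gamma}$. This identifies $\tau_{t-1}(i)$, to which we add $1$ if the sign is $0$.

**Writing the ledger block.** The context holds the whole tape block of row $t$ and no other tape token. If these tokens are plain, then $h_t=q_t=1$.

Otherwise $h_{t-1}-1$ is the number of signs $-$, and $q_{t-1}$ is the number of tape tokens with bit $1$. Comparing the latter with each state number identifies the state. The unique token of sign $0$ identifies the letter that was scanned. These determine $q_t$ and the move $e$, so $h_t=h_{t-1}+e$ is one of three affine functions.

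We emit the least letter whose count in the color-$c$ ledger differs from its count in the tape block. The first bit is $1$ unless exactly $h_t$ color-$c$ ledger tokens already have it set. The second bit is treated likewise, with $q_t$.

**Writing the tail.** The state $q_t$ is a count in the ledger. If it halts, we emit the stop token. If it prints and no print token is present, we emit its print token. Otherwise we emit a pad. This is correct because the previous row's print token, if there was one, has just left when column $2s+1$ is generated.

List all the tests above, for all colors, letters, states and moves. Their number depends only on the machine and on $r$, and their coefficients are integers of absolute value at most $W$. ∎

## D From Capture to Algorithms

We prove Theorem 4.6. Fix a rational $\delta>0$. By Proposition 4.1, there is an integer $C$ with $\Pi(R_T<\delta)\ge T^{-C}$ for large $T$.

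Each difference $f_u(v,p)-f_{u'}(v,p)$ with $u\ne u'$ has variance $2\Psi(1)$. The probability that some difference on the grid is below $W^{-D}$ in absolute value is therefore $O(W^{V-D})$. Choose $D$ so that this is less than $T^{-C}/4$. Call $f$ *separated* if no such difference occurs. For a separated $f$, logits accurate to $W^{-D}/3$ determine every greedy choice.

### D.1 Space $O(T^a)$

Fix a small $\eta>0$. Choose $O(W^{\eta V})$ grid points as centers, so that every grid point is within $W^{-\eta}$ of one of them. Expand $z_L$ around each center to an order $J$ with $\eta(J+1)\ge D+2$, and apply $G_u$.

The resulting Taylor coefficients are Gaussians of bounded variance. The remainders at grid points within $W^{-\eta}$ of the center have standard deviation $O(W^{-D-2})$. Except with probability $W^{O(1)}e^{-cW^2}$, all coefficients are at most $W$ and all these remainders are at most $W^{-D-1}$ in absolute value.

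Some $f$ therefore satisfies these bounds, is separated, and has $R_T(f)<\delta$. The advice lists the centers and the coefficients of this $f$, rounded to $O(\log W)$ bits. Its length is $O(W^{\eta V}\log W)$, which is at most $T^\epsilon$ for small $\eta$.

The algorithm stores the context and its counts in space $O(W)$. It finds each token by evaluating the polynomials at a nearest center. This reproduces the chain of $f$ exactly.

### D.2 Logarithmic Advice

**Sampling the prior.** For two grid points, Eq. (1) involves only the $2V\times2V$ Gram matrix of their features. A block updates this matrix by a Gaussian integral of dimension $2V^2$, a division by norms that are bounded below, and an application of $\Psi$. The integrand is bounded and Lipschitz in the scores.

The update is Hölder continuous, because $\|K^{1/2}-\tilde K^{1/2}\|\le\|K-\tilde K\|^{1/2}$ for positive semidefinite matrices. Approximations can be kept positive semidefinite by adding a small multiple of the identity. Truncated Riemann sums thus give any kernel entry to $O(\log T)$ bits in polylogarithmic space.

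Form the covariance of all logits on the grid, approximate its square root, and multiply by a vector of discretized Gaussians. This turns a uniform *seed* $\omega\in\{0,1\}^N$ into a table of logits. With $O(\log T)$ bits of precision, the table can be coupled to a draw from $\Pi$ so that the two agree to within $W^{-D}/3$, except with probability $T^{-C}/4$. Consequently, at least a fraction $q=T^{-C}/2$ of the seeds have error below $\delta$. Call these seeds *good*.

Only the precision depends on $\delta$. So $N$ and the space used are bounded by a polynomial whose degree does not depend on $\delta$.

**Comparing seeds.** Let $F_\omega(X)$ be the answer given by seed $\omega$. Set it to $\bot$ if it exceeds the length bound for $g$, or if the chain has not stopped after $V^W$ steps and hence never stops. Define the pseudometric

$$\operatorname{dist}(\omega,\omega')=\Pr_{X\sim\mu_T}\big[F_\omega(X)\ne F_{\omega'}(X)\big].$$

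It is computable in polynomial space by enumerating the random bits of the sampler for $\mu_T$.

Call a seed *heavy* if its closed ball of radius $2\delta$ contains at least a fraction $q$ of all seeds. Every good seed is heavy. Take a maximal family of heavy seeds with pairwise distances above $4\delta$. Their balls are disjoint, so the family has at most $1/q$ members.

**A short list.** Identify seeds with elements of $\mathbb F_{2^N}$, padding them so that $2^N\ge B:=2/q^2$. Let $t_1,\dots,t_B$ be the first $B$ field elements. For uniform $\alpha,\beta$, the seeds $\alpha t_i+\beta$ are uniform and pairwise independent.

By Chebyshev's inequality, they miss a given ball of the family with probability at most $1/(qB)$. They therefore hit all of these balls with probability at least $1/2$. By maximality, there is then a pair $(\alpha,\beta)$ for which every heavy seed is within $6\delta$ of a listed seed.

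This last property does not refer to $g$ and can be checked in polynomial space. The algorithm finds the first pair that has it. The advice is an index $i\le B$ whose seed is within $6\delta$ of a good seed, and it has $O(\log T)$ bits. Running that seed gives error below $7\delta$, in polynomial space of degree independent of $\delta$. Since $\delta$ was arbitrary, the proof is complete. ∎

## E Counting Near-Ties

We prove Proposition 4.10. Put $r=2T/W\le2T^{1-a}$ and $\eta=r^{1/(2\kappa V)}$, where $\kappa$ is the constant of Lemma A.1 at level $L$. For large $T$ we have $r\le\eta$. Take an $r$-net of the simplex with $O(r^{1-V})$ points.

The map $z_L$ is Lipschitz, and the grid and the net have polynomially many points. By Gaussian tails, except with probability $T^{O(1)}e^{-c\log^2T}$,

$$|f_u(v,p)-f_u(v,p')|\le|p-p'|\log T \tag{6}$$

for all $u,v$ and all $p,p'$ in the grid or the net. We bound the probability that Eq. (6) holds while some grid point $p$ has $|E(p)|\ge2V$. Let $p^*$ be a net point within $r$ of $p$.

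**Near a vertex.** Suppose $d(p^*)<\eta$. Every $p'$ within $r$ of $p$ is then within $4\eta$ of one fixed vertex of the simplex, which is itself a grid point. Logit differences have constant variance. So, except with probability $O(\eta\log T)$, all logit gaps at all vertices exceed $8\eta\log T$. By Eq. (6), each $v$ then has a single greedy token throughout this neighborhood, and $|E(p)|=V$.

**Away from the vertices.** Suppose $d(p^*)\ge\eta$. If $(v,u)\in E(p)$, Eq. (6) puts $f_u(v,p^*)$ within $4r\log T$ of $\max_wf_w(v,p^*)$.

For each $v$, choose a reference pair $(v,u_v)\in E(p)$. If $|E(p)|\ge2V$, there are $V$ further pairs $(v,u)$ in $E(p)$, and each satisfies

$$|f_u(v,p^*)-f_{u_v}(v,p^*)|\le4r\log T. \tag{7}$$

Fix $p^*$ and one of the $O(1)$ possible choices of these $2V$ pairs. By Lemma A.1(2), the $V^2$ logits at $p^*$ have covariance at least $\theta_L^2I$, with $\theta_L\ge c\eta^\kappa$. Each of the $V$ differences in Eq. (7) contains a logit that appears in no other difference. Their covariance is therefore also at least $\theta_L^2I$, and their joint density is at most $\theta_L^{-V}$.

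A union bound over the net and the choices of pairs bounds the probability of this case by

$$O\big(r^{1-V}\,(r\,\eta^{-\kappa}\log T)^V\big)=O\big(r^{1/2}\log^VT\big).$$

Both $r$ and $\eta$ are at most a negative power of $T$. The three exceptional probabilities thus sum to at most $T^{-c}$ for some $c>0$ and all large $T$. ∎
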